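# One Meta-inductivist for Many Loss Functions: When Optimality Does Not Depend on the Measure of Success

Claude

*Autonomous unpublished manuscript*

Schurz (2008) showed that for each normalized convex loss function there is a meta-inductive strategy whose success rate at time $n$ is at most $\sqrt{m/n}$ below that of the best of $m$ competitors. This article determines when *one* strategy can be optimal under a whole family of loss functions. Predictions lie in $[0,1]$, events are arbitrary, and losses are normalized, convex, and continuous in the prediction. Such a strategy exists if and only if any two of the losses share a best prediction for every lottery over two events. In that case one deterministic strategy is at most $\sqrt{(\ln m)/n}$ behind, at all times and under all the losses, however many there are. For a known horizon the bound is $\sqrt{(\ln m)/(2n)}$, whose constant is best possible even for a single loss. A second strategy matches the minimax regret of each individual loss against $mn$ competitors, up to a constant factor and an additive $O(\ln(mn))$. Here $mn$ cannot be replaced by $m$.

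**1. Introduction and Clarification of Terms.** The meta-inductive approach to Hume's problem argues that a certain method does, in the long run, as well as every accessible competitor in every possible world. Doing well presupposes a measure of success, and the method of Schurz (2008) is built from that measure. A skeptic who scores predictions differently is owed a different meta-inductivist. My question is when the order of the quantifiers can be reversed, so that a single sequence of predictions answers many skeptics at once.

The setting is the real-valued prediction game. Events come from an arbitrary nonempty set $E$; Schurz takes $E=[0,1]$. At time $t$ the players $P_1,\dots,P_m$, where $m\ge2$, announce predictions $x_{i,t}\in[0,1]$. The meta-inductivist, who knows these predictions and the past, announces $p_t\in[0,1]$. Then an event $e_t$ occurs. A *world* is any sequence of players' predictions and events. My strategies are deterministic, so their guarantees cover clairvoyants, deceivers, and demonic event sequences.

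Throughout, a *loss function* is a map $\ell:[0,1]\times E\to[0,1]$ that is convex and continuous in its first argument.[^1] The success rate $\mathrm{suc}^\ell_n$ of a player is the mean of her scores $1-\ell$ until time $n$, and $\mathrm{maxsuc}^\ell_n$ is the largest success rate among the $P_i$. The meta-inductivist's *regret* is

$$R_n^\ell:=\max_i\sum_{t\le n}\big(\ell(p_t,e_t)-\ell(x_{i,t},e_t)\big)=n\,(\mathrm{maxsuc}^\ell_n-\mathrm{suc}^\ell_n).$$

A strategy is *optimal for a family* $\mathcal L$ of loss functions if $\limsup_n R_n^\ell/n\le0$ in every world and for every $\ell\in\mathcal L$.

Some further notation is needed. A *lottery* $\mu$ is a probability distribution on finitely many events. Writing $\mu$ in place of an event, as in $\ell(p,\mu)$, indicates expectation. A minimizer of $\ell(\cdot,\mu)$ is a *best guess* for $\mu$ under $\ell$. Finally, $y^+:=\max(y,0)$ and $y^-:=\max(-y,0)$. Integrals in $\theta$ without limits run over $(0,1)$.

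[^1]: Continuity is a convenience. A convex function on $[0,1]$ can be discontinuous only by jumping up at an endpoint. For such losses one applies the coherence condition and Theorem 2 to their continuous versions, and announces $(1-\varepsilon_t)p_t+\varepsilon_t/2$. This adds at most $\sum_t\varepsilon_t$ to the regret, which can be made arbitrarily small.

**2. Earlier Optimality Results and Their Shortcomings.** Schurz's main result, his Theorem 4, gives $R_n^\ell\le\sqrt{mn}$ for one given $\ell$. For one loss, much better bounds are known. Exponential weighting achieves $\sqrt{(n/2)\ln m}$ if the horizon $n$ is known. For the natural loss $|p-e|$, no strategy achieves a smaller constant for all $m$ and $n$ (Cesa-Bianchi and Lugosi 2006, Theorems 2.2 and 3.7). Without knowledge of the horizon one can achieve $\sqrt{n\ln m}$ (Chernov and Zhdanov 2010). A recent algorithm of Cai et al., reported in Calder and Drenska (2026), achieves

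$$\Big(1+O\big(\sqrt{\ln\ln m/\ln m}\,\big)\Big)\sqrt{(n/2)\ln m}\tag{1}$$

at all times. For the so-called mixable losses the regret can be kept at $O(\ln m)$ (Vovk 1998). Each of these results concerns a loss that is fixed in advance.

A second line of research treats several losses at once. Chernov and Vovk (2009) handle finitely many mixable proper losses on binary events, at a cost logarithmic in their number. Okoroafor, Kleinberg, and Kim (2025) obtain expected regret $\sqrt{n\ln m}$, up to logarithmic factors, for all Lipschitz losses on binary events. They randomize, and they allow each loss its own post-processing of the forecast. Liu, Luo, and Ratliff (2026) treat all mixable proper losses on binary events. Kim et al. (2026) give a randomized method for the proper losses of quantiles, with predictions and events on a finite grid whose size enters the bound. Against *constant* forecasts on finitely many events, rates adapted to the individual loss are studied by Frongillo et al. (2026) and in "Near-Optimal Regret" (2026). These results admit nonconvex losses, so mine do not subsume them. But they concern particular kinds of events or forecasts, and they leave open which families of Schurz's losses have a common optimal strategy, and at what cost.

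Theorems 1 and 2 below answer the first question exactly. Theorem 2, the main result, also shows that whenever a common optimal strategy exists, the three square-root bounds above hold for the entire family *unchanged*. There is no term for the size of the family, no grid, no randomization, and no Lipschitz or smoothness assumption. For a single loss these bounds are the known ones; the advance is their simultaneous validity. Theorems 3 and 4 deal with rates adapted to the individual loss.

**3. Coherent Families and the Limit of Optimality.** Two measures of success may recommend different predictions even when the chances of the events are known. The following condition excludes the simplest conflicts of this kind.

> **Definition.** Coherence: A family $\mathcal L$ is *coherent* iff any two of its members have a common best guess for every lottery on at most two events.

Every one-element family is coherent. So is, for $E=[0,1]$, the family of all losses for which the mean is always a best guess. This family is infinite-dimensional, since it contains $\int_e^p w(\theta)(\theta-e)\,d\theta$ whenever $0<w\le2$ and $|w'|\le w$. More generally, take any strictly convex loss, such as $|p-e|^q$ with $q>1$. All losses that accept its best guesses as best guesses form a coherent family. On the other hand, the natural loss and the square loss are not coherent. If the events 1 and 0 have chances $1/3$ and $2/3$, their best guesses are $0$ and $1/3$.

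**Theorem 1.** If $\mathcal L$ is not coherent, then no strategy is optimal for $\mathcal L$, even against two constantly predicting players.

*Proof:* Suppose $\ell$ and $\ell'$ have no common best guess for $\mu$. Let the players constantly predict respective best guesses $x$ and $x'$; further players copy one of them. By compactness there is $\delta>0$ such that
$$\ell(p,\mu)-\ell(x,\mu)+\ell'(p,\mu)-\ell'(x',\mu)\ge2\delta\quad\text{for all }p.$$
Draw the events independently from $\mu$. The strong law for bounded martingale differences gives $\liminf_n(R_n^\ell+R_n^{\ell'})/n\ge2\delta$ almost surely. So in some world one of the two regrets, divided by $n$, has upper limit at least $\delta$. QED

**4. The Structure of Coherent Families.** Let $g_\ell(\theta,e)$ be the right derivative of $\ell(\cdot,e)$ at $\theta\in(0,1)$. I call it the *slope*. It is nondecreasing in $\theta$, and $\ell(p,e)-\ell(0,e)=\int_0^p g_\ell(\theta,e)\,d\theta$. Since $\ell$ is normalized,

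$$\int g_\ell^+\,d\theta\le1,\qquad\int g_\ell^-\,d\theta\le1,\qquad\text{and hence}\qquad-\frac1\theta\le g_\ell(\theta,e)\le\frac1{1-\theta}.\tag{2}$$

I first remove predictions that nobody has reason to make. Let $\alpha$ be the infimum of the $\theta$ at which some slope of some member of $\mathcal L$ is positive, with $\alpha=1$ if there is none. Let $\beta$ be the supremum of those at which some slope is negative, with $\beta=0$ if there is none. If $\alpha\ge\beta$, the prediction $\alpha$ minimizes every loss for every event, and there is no regret.

Otherwise, moving a prediction to the nearest point of $[\alpha,\beta]$ increases no loss. We may therefore restrict all predictions to this interval, which preserves coherence, and rescale it to $[0,1]$. We also discard members that no longer depend on the prediction. In the constructions below, $\mathcal L$ is coherent and in this *normal form*. Thus slopes of both signs occur at every $\theta\in(0,1)$.

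Put $a_\ell(\theta):=\sup_e g_\ell^+(\theta,e)$ and $b_\ell(\theta):=\sup_e g_\ell^-(\theta,e)$. The first function is nondecreasing and the second nonincreasing. The next lemma is a version, without regularity assumptions, of Osband's principle from the theory of elicitation (see Gneiting 2011).

**Lemma 1.** The functions $a_\ell$ and $b_\ell$ are positive, and
$$v(\theta,e):=\frac{g_\ell(\theta,e)}{a_\ell(\theta)},\qquad z(\theta):=\ln\frac{a_\ell(\theta)}{b_\ell(\theta)}$$
do not depend on $\ell\in\mathcal L$.

*Proof:* Fix $\theta$. No lottery on at most two events satisfies
$$g_\ell(\theta,\mu)>0>g_{\ell'}(\theta,\mu),\tag{3}$$
for then all best guesses under $\ell$ would be $\le\theta$ and all those under $\ell'$ would be $>\theta$.

Choose $g_\ell(\theta,e)>0$ and $g_{\ell'}(\theta,e')<0$. Then $g_\ell(\theta,e')\le0\le g_{\ell'}(\theta,e)$. These two numbers cannot both vanish, or the even lottery on $e,e'$ would satisfy (3). So some member has a slope function $f:E\to\mathbb R$ at $\theta$ that takes both signs.

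Let $g$ be the slope function at $\theta$ of any other member. Suppose $f(e)>0>f(e')$. The lottery on $e,e'$ with $f(\mu)=0$ must have $g(\mu)=0$, since otherwise a small change of the probabilities would give the two expectations opposite signs. Hence $g/f$ is constant where $f\ne0$, and the constant is nonnegative. If $f(e)=0$, then $g(e)=0$, since otherwise a small admixture of a suitable event would again give opposite signs. So $g$ is a nonnegative multiple of $f$.

In particular, $a_\ell$ and $b_\ell$ vanish at the same points. If they vanished at one point, their opposite monotonicity would make them vanish everywhere, which the normal form excludes. All the multiples are therefore positive, and the lemma follows. QED

The members of a coherent family thus differ only in the weight they give to different parts of the prediction interval. We need a common unit in which to express these weights. I choose it as one chooses a log-optimal portfolio, relative to which every other portfolio has expected value at most one (cf. Bell and Cover 1980).

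**Lemma 2.** There are a function $G(\theta,e)$ and positive measurable functions $w_\ell(\theta)$ such that:

(a) for each $e$, $G(\cdot,e)$ is nondecreasing, $\int G^+d\theta\le1$, and $\int G^-d\theta\le1$;

(b) for each $\ell\in\mathcal L$, $g_\ell=w_\ell\,G$ and $\int w_\ell\,d\theta\le1$.

*Proof:* Let $\mathcal C$ be the set of functions $a:(0,1)\to[0,\infty)$ such that $av$ has the properties in (a). This set is convex, and it contains every $a_\ell$ by (2). By Fatou's lemma it is closed under pointwise limits of sequences.

For $a\in\mathcal C$, the function $a=\sup_e(av)^+$ is nondecreasing and at most $1/(1-\theta)$, while $a\exp(-z)=\sup_e(av)^-$ is at most $1/\theta$. By Helly's selection theorem, every sequence in $\mathcal C$ has a pointwise convergent subsequence. Fix $\ell_0\in\mathcal L$. Every $a\in\mathcal C$ satisfies
$$\frac{a(\theta)}{a_{\ell_0}(\theta)}\le\frac1{(1-\theta)\,a_{\ell_0}(1/2)}\quad(\theta\ge\tfrac12),\qquad\frac{a(\theta)}{a_{\ell_0}(\theta)}\le\frac1{\theta\,b_{\ell_0}(1/2)}\quad(\theta\le\tfrac12).$$
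So the functions $\ln(a/a_{\ell_0})$ have a common integrable upper bound. By the reverse Fatou lemma, $\int\ln(a/a_{\ell_0})\,d\theta$ attains its maximum over $\mathcal C$ at some $a^*$. The maximum is finite and nonnegative. Hence $a^*$ is positive almost everywhere and, being nondecreasing, everywhere.

Put $G:=a^*v$ and $w_\ell:=a_\ell/a^*$. Comparing $a^*$ with $(1-\varepsilon)a^*+\varepsilon a_\ell$ gives
$$\int\varepsilon^{-1}\ln\big(1+\varepsilon(w_\ell-1)\big)\,d\theta\le0 .$$
For $\varepsilon\le1/2$ the integrand is at least $-2\ln2$, and it tends to $w_\ell-1$ as $\varepsilon\to0$. Fatou's lemma yields $\int w_\ell\,d\theta\le1$. QED

**5. The Threshold Meta-inductivist.** A prediction $x$ answers, for each threshold $\theta$, the question whether one should predict above $\theta$. The *threshold meta-inductivist* (tMI) keeps a separate record of the players for each of these questions. Decomposing a loss over thresholds is a familiar idea (Ehm et al. 2016), and it is used for prediction games by Kim et al. (2026). The difficulty is that the weighted votes at different thresholds may contradict one another. They must be turned into one prediction without additional cost under any loss.

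Let $\eta>0$ be a learning rate. Let $q:(0,1)\to[0,1]$ be measurable; $q(\theta)$ will be the weighted share of players who predict above $\theta$. Define
$$\operatorname{mix}(\theta,e):=-\frac1\eta\ln\Big(1-q(\theta)+q(\theta)\exp\big(-\eta G(\theta,e)\big)\Big).$$
This number lies between $0$ and $G(\theta,e)$, so $w_\ell\operatorname{mix}(\cdot,e)$ is integrable. Hoeffding's lemma (Cesa-Bianchi and Lugosi 2006, Lemma 2.2) gives
$$\operatorname{mix}\ge qG-\eta G^2/8.\tag{4}$$

**Lemma 3.** There is $p\in[0,1]$ such that, for all $\ell\in\mathcal L$ and all $e\in E$,
$$\ell(p,e)-\ell(0,e)\le\int w_\ell(\theta)\operatorname{mix}(\theta,e)\,d\theta+\frac\eta8.\tag{5}$$

*Proof:* For each pair $(\ell,e)$ the solutions of (5) form a compact interval. Compact intervals that meet pairwise have a common point. So it suffices to fix two events $e,e'$, possibly equal, and to satisfy (5) for these two events and all $\ell$.

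Since $G$ is nondecreasing in $\theta$, the sign patterns $G(\theta,e)>0>G(\theta,e')$ and $G(\theta',e')>0>G(\theta',e)$ cannot both occur. Name the events so that the second never occurs. Put $A(\theta):=G^+(\theta,e)$ and $B(\theta):=G^-(\theta,e')$. I define a measurable function $r:(0,1)\to[0,1]$ such that
$$r(\theta)\,G(\theta,f)\le\operatorname{mix}(\theta,f)+\frac\eta8A(\theta)B(\theta)\qquad\text{for }f\in\{e,e'\}.\tag{6}$$

*Case 1:* Both values of $G$ at $\theta$ are $\ge0$. Take $r=0$, and use $\operatorname{mix}\ge0$.

*Case 2:* Case 1 does not apply, and both values are $\le0$. Take $r=1$, and use $\operatorname{mix}\ge G$.

*Case 3:* The values are $A>0$ and $-B<0$. For $r_0:=q+\eta(B-A)/8$ we have
$$r_0A=qA-\frac{\eta A^2}8+\frac{\eta AB}8,\qquad-r_0B=-qB-\frac{\eta B^2}8+\frac{\eta AB}8 .$$
By (4), $r_0$ satisfies (6). Let $r$ be the point of $[0,1]$ nearest to $r_0$. If $r_0>1$, this only improves the inequality for $e$, and the one for $e'$ holds as in Case 2. If $r_0<0$, it only improves the inequality for $e'$, and the one for $e$ holds as in Case 1.

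Now let $p:=\int r\,d\theta$. Every integrable nondecreasing $g$ satisfies $\int_0^p g\,d\theta\le\int rg\,d\theta$. Indeed, for $0<p<1$ the difference is
$$\int\big(g(\theta)-g(p)\big)\big(r(\theta)-\mathbf 1[\theta<p]\big)\,d\theta,$$
whose integrand is nonnegative, and for $p\in\{0,1\}$ there is equality. Apply this to $g_\ell(\cdot,f)=w_\ell G(\cdot,f)$ and use (6):
$$\ell(p,f)-\ell(0,f)\le\int w_\ell\operatorname{mix}(\cdot,f)\,d\theta+\frac\eta8\int w_\ell AB\,d\theta .$$
Finally, $w_\ell A=g_\ell^+(\cdot,e)$ is nondecreasing and $B$ is nonincreasing. Chebyshev's integral inequality for oppositely ordered functions, together with (2) and Lemma 2(a), gives
$$\int w_\ell AB\,d\theta\le\int g_\ell^+(\theta,e)\,d\theta\cdot\int G^-(\theta,e')\,d\theta\le1 .$$
QED

> **Definition.** Threshold Meta-induction: Fix prior weights $\pi_i>0$ with sum 1, and rates $\eta_1\ge\eta_2\ge\dots>0$. Put
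> $$S_{i,t}(\theta):=\sum_{s\le t}G(\theta,e_s)\,\mathbf 1[\theta<x_{i,s}],$$
> $$q_t(\theta):=\frac{\sum_i\pi_i\exp(-\eta_tS_{i,t-1}(\theta))\,\mathbf 1[\theta<x_{i,t}]}{\sum_i\pi_i\exp(-\eta_tS_{i,t-1}(\theta))}.$$
> At time $t$, tMI predicts the least $p$ that satisfies (5) for all $\ell$ and $e$, with $\eta=\eta_t$ and $q=q_t$.

**Theorem 2.** For every coherent family $\mathcal L$ and every $m\ge2$ there is a deterministic strategy, depending only on $\mathcal L$ and $m$, for which the following hold in every world:

2.1. Long run: $\limsup_n\,\sup_{\ell\in\mathcal L}\,(\mathrm{maxsuc}_n^\ell-\mathrm{suc}_n^\ell)\le0$.

2.2. Short run: $(\forall n\ge1,\ \forall\ell\in\mathcal L{:})\ \ \mathrm{suc}_n^\ell\ge\mathrm{maxsuc}_n^\ell-\sqrt{(\ln m)/n}$.

There are also deterministic strategies with the following guarantees, again in every world and for all $\ell\in\mathcal L$ at once:

2.3. Known horizon: Given $N$, $\ R_n^\ell\le\sqrt{(N/2)\ln m}$ for all $n\le N$.

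2.4. Unknown horizon: If $m\ge8$ and $K:=\lceil4\ln m\cdot\ln\ln m\rceil$, then for all $n$,
$$R_n^\ell\le\sqrt{(n/2)\ln m}+\big(\tfrac32+\sqrt{\ln K}\,\big)\sqrt n .$$

*Proof (Theorems 2.1–2.3):* At each threshold we use the standard telescoping argument for exponential weights. Fix $\theta$ and put
$$\Phi_t(\eta):=-\frac1\eta\ln\sum_i\pi_i\exp\big(-\eta S_{i,t}(\theta)\big).$$
The mix function of round $t$ satisfies $\operatorname{mix}_t(\theta,e_t)=\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)$. Moreover $\Phi_0=0$, and $\Phi_t$ is nonincreasing in $\eta$ by the inequality of power means. So for every $i$,
$$\sum_{t\le n}\operatorname{mix}_t(\theta,e_t)\le\Phi_n(\eta_n)\le S_{i,n}(\theta)+\frac{\ln(1/\pi_i)}{\eta_n}.$$
Multiply by $w_\ell(\theta)$ and integrate. By Lemma 2(b), $\int w_\ell\,d\theta\le1$ and
$$\int w_\ell S_{i,n}\,d\theta=\sum_{t\le n}\big(\ell(x_{i,t},e_t)-\ell(0,e_t)\big).$$
Summing (5) over the rounds therefore shows that, for all $\ell$, $i$, and $n$,
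$$\sum_{t\le n}\big(\ell(p_t,e_t)-\ell(x_{i,t},e_t)\big)\le\frac{\ln(1/\pi_i)}{\eta_n}+\frac18\sum_{t\le n}\eta_t .\tag{7}$$
Take $\pi_i=1/m$. The rates $\eta_t=2\sqrt{(\ln m)/t}$ give 2.2, because $\sum_{t\le n}t^{-1/2}\le2\sqrt n$, and 2.1 follows. The constant rate $\sqrt{8(\ln m)/N}$ gives 2.3.

*Proof (Theorem 2.4):* We combine copies tuned to a geometric grid of horizons, a device for which I claim no novelty. Put $\varepsilon:=1/\ln m\le1/2$. Then $(1+\varepsilon)^{-K/2}\le\exp(-K\varepsilon/4)\le\varepsilon$. Let $N_j:=\lfloor(1+\varepsilon)^j\rfloor$ for integers $j$, so that $N_j=0$ for $j<0$.

The meta-inductivist simulates $K$ assistants. For each $j\ge0$, assistant number $j\bmod K$ plays a fresh copy of the strategy of 2.3, with horizon $N_j$, in the rounds $N_{j-K}<t\le N_j$.

Given $n$, let $j$ be least with $N_j\ge n$. Then $(1+\varepsilon)^j\le(1+\varepsilon)n$. Adding over its present and earlier runs, the regret of assistant $j\bmod K$ at time $n$, under any $\ell\in\mathcal L$, is at most
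$$\sqrt{\frac{\ln m}2}\sum_{s\ge0}(1+\varepsilon)^{(j-sK)/2}\le\sqrt{\frac{n\ln m}2}\cdot\frac{\sqrt{1+\varepsilon}}{1-\varepsilon}\le(1+3\varepsilon)\sqrt{\frac{n\ln m}2}.$$
The excess over $\sqrt{(n/2)\ln m}$ is at most $\frac32\sqrt n$. The meta-inductivist plays the strategy of 2.2 with the $K$ assistants as players. This adds at most $\sqrt{n\ln K}$ under every $\ell\in\mathcal L$. QED

Theorem 2.4 is the bound (1), with the same order of error, for all losses of the family at once. The derivation of (7) also works for countably many players. With $\eta_t=t^{-1/2}$, the regret to $P_i$ is then at most $(\ln(1/\pi_i)+1/4)\sqrt n$, uniformly over $\mathcal L$.

Schurz's device of a collective (his Theorem 5) carries over as well. Suppose that only the predictions $0,1/d,\dots,1$ are admissible, and that the losses of the coherent family are linear between neighboring admissible points. Let $k$ meta-inductivists divide themselves between the two neighbors of $p_t$, in proportions within $1/(2k)$ of those that average to $p_t$. Under each loss their mean success rate is at most $1/(2k)$ below that of the predictions $p_t$. The binary game is the case $d=1$.

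**6. A Refined Meta-inductivist for Curved Losses.** The bounds of Theorem 2 are the same for all losses, but many losses permit smaller regret. Let $V_\ell(n,M)$ be the minimax regret at time $n$ against $M$ players, for a strategy that knows both $\ell$ and $n$. Thus $0\le V_\ell(n,M)\le n$. The next theorem compares one strategy with all these specialists.

**Theorem 3.** There is an absolute constant $C$ with the following property. For every coherent family $\mathcal L$ and every $m\ge2$ there is a deterministic strategy such that, in every world and for all $n\ge1$, $M\ge2$, and $\ell\in\mathcal L$,
$$R_n^\ell\le C\Big(1+\frac{\ln(mn)}{\ln M}\Big)\big(V_\ell(n,M)+\ln M\big).$$
In particular, $R_n^\ell\le2C\big(V_\ell(n,mn)+\ln(mn)\big)$.

For example, every mixable member of $\mathcal L$ has regret $O(\ln(mn))$, with a constant depending on its mixability. The proof needs the fact that small minimax regret forces a Bernstein-type condition. The link between such conditions and fast rates is well known (cf. van Erven et al. 2015). I prove the form required here.

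**Lemma 4.** Fix $\ell$, $n$, and $M\ge2$. Put
$$k:=\lfloor\log_2M\rfloor,\qquad\frac1\eta:=12+\frac{100\,V_\ell(n,M)}k,\qquad h:=\frac k{36n\eta}.$$
If $p$ minimizes $\ell(\cdot,\mu)$ on the segment joining $p$ to $x$, then $\Delta(e):=\ell(p,e)-\ell(x,e)$ satisfies $\eta\,\mathbb E_\mu\Delta^2+\mathbb E_\mu\Delta\le h$.

*Proof:* First let $p$ be a best guess for $\mu$, and suppose the claim fails. Put $s:=\mathbb E_\mu\Delta^2\le1$ and $d:=-\mathbb E_\mu\Delta\ge0$, so that $\eta s-d>h$. Let $T:=\lfloor1/(36\eta^2s)\rfloor\ge4$ and $\sigma:=\sqrt{Ts}$. Then
$$kT\le n,\qquad1\le\frac1{7\eta}\le\sigma\le\frac1{6\eta},\qquad Td\le\eta\sigma^2\le\frac\sigma6 .$$
A sum $S$ of $T$ independent copies of $\Delta$ has $\mathbb ES^2\ge\sigma^2$. Since $|\Delta|\le1$, it also has
$$\mathbb ES^4\le\sigma^2+4\sigma^2Td+3\sigma^4+6\sigma^2(Td)^2+(Td)^4\le9\sigma^4 .$$
Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sigma/3$. Hence $\mathbb ES^+=(\mathbb E|S|-Td)/2\ge1/(84\eta)$.

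Draw the events independently from $\mu$, and form $k$ blocks of $T$ rounds. Let the players realize all $2^k$ ways of choosing $p$ or $x$ for each block, and let them predict $p$ afterwards. No strategy has smaller expected loss than the constant prediction $p$. So every strategy has expected regret at least $k/(84\eta)>V_\ell(n,M)$, a contradiction.

Now let $p$ not be a best guess, and say $x>p$. Then $p>0$, and the expected slope at $p$ is positive. Write $\mu$ as a mixture of a lottery with expected slope zero at $p$, possibly of weight zero, and a lottery on events with positive slope at $p$. The first lottery has $p$ as a best guess. On the events of the second we have $-1\le\Delta\le0$, so that $\eta\Delta^2+\Delta\le0$. The claim follows by linearity in $\mu$. The case $x<p$ is symmetric, with left derivatives. QED

*Proof (Theorem 3):* Passing to the normal form does not increase $V_\ell$, so we assume that form. The strategy keeps a mixture of exponential tests from growing, as in the defensive forecasting of Chernov and Vovk (2009). Its special feature is a prior under which every member of $\mathcal L$ is an exact average of tests, at a cost of only $O(\ln 2n)$. All $O$-constants below are absolute.

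*Step 1: Parametrization.* Since $a_\ell$ is nondecreasing and $b_\ell=a_\ell\exp(-z)$ is nonincreasing, we have for $\theta<\theta'$
$$0\le\ln a_\ell(\theta')-\ln a_\ell(\theta)\le z(\theta')-z(\theta).$$
So $a_\ell=F_\ell\circ z$, where $\ln F_\ell$ is nondecreasing and 1-Lipschitz on the range of $z$. Extend $\ln F_\ell$ to $\mathbb R$ with the same properties: continuously to the closure of that range, linearly across gaps, and constantly beyond.

*Step 2: Windows.* Let $Z_t:=\lceil2\ln(t+1)\rceil$. The sets $\{z<-Z_t\}$, $\{-Z_t\le z<Z_t\}$, and $\{z\ge Z_t\}$ are consecutive, possibly empty intervals. Call their dividing points $\alpha_t\le\beta_t$, and put $J_t:=[\alpha_t,\beta_t]$. These windows increase with $t$, and $|v|\le\exp(Z_t)$ in the interior of $J_t$.

For $\theta<\alpha_t$, (2) gives $a_\ell(\theta)\le\exp(-Z_t)/\theta$. Letting $\theta$ increase to $\alpha_t$ and using monotonicity, we obtain $\int_0^{\alpha_t}a_\ell\,d\theta\le\exp(-Z_t)$. Likewise $\int_{\beta_t}^1b_\ell\,d\theta\le\exp(-Z_t)$. So replacing each $x_{i,t}$ by the nearest point $\hat x_{i,t}$ of $J_t$ raises a player's cumulative loss by at most $\sum_t(t+1)^{-2}<1$.

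*Step 3: Tests.* A test is a sequence $\omega=(u_j,\tau_j)_{j\in\mathbb Z}$. It defines the function
$$F_\omega(y):=2^{u_j}\big(1+2\cdot\mathbf 1[y\ge\tau_j]\big)\qquad(j\le y<j+1).$$
Under the prior $\Pi$ the following variables are independent. The integer $u_0$ takes the value $u$ with probability $2^{-|u|}/3$. Each increment $u_{j+1}-u_j$ is uniform on $\{-1,0,1,2,3\}$. Each $\tau_j$ equals $\infty$ with probability $1/2$ and is otherwise uniform on $[j,j+1)$.

For $p,x\in J_t$, let $\Delta_\omega(p,x,e)$ be the integral $\int_x^pF_\omega(z(\theta))\,v(\theta,e)\,d\theta$, truncated to $[-1,1]$. Call $p\in J_t$ *balanced* for $\mu$ if, in the interior of $J_t$, $v(\theta,\mu)\le0$ for $\theta<p$ and $v(\theta,\mu)\ge0$ for $\theta>p$. Such a point exists, because $v(\theta,\mu)$ has the sign of the nondecreasing function $g_\ell(\theta,\mu)$. Define
$$c_t(\omega):=\sup\ \ln\mathbb E_\mu\exp\Delta_\omega(p,x,\cdot)\ \in[0,1],$$
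where the supremum is over all lotteries $\mu$, all $p$ balanced for $\mu$, and all $x\in J_t$. This is a Lipschitz function of $F_\omega\circ z\in L^1(J_t)$, and hence measurable in $\omega$.

*Step 4: The strategy.* At time $t$ the meta-inductivist chooses a probability measure $\nu_t$ on $J_t$ and predicts its mean. Put
$$U_{i,t}(\omega):=\sum_{s\le t}\Big(\int\Delta_\omega(p,\hat x_{i,s},e_s)\,d\nu_s(p)-c_s(\omega)\Big).$$
She maintains
$$\frac1m\sum_i\mathbb E_\Pi\exp U_{i,t}\le1.\tag{8}$$
To see that she can, assume (8) for $t-1$, and put
$$\Psi(p,e):=\frac1m\sum_i\mathbb E_\Pi\exp\big(U_{i,t-1}(\omega)+\Delta_\omega(p,\hat x_{i,t},e)-c_t(\omega)\big).$$
This function is bounded and continuous in $p$. For every lottery $\mu$, a balanced $p$ has $\Psi(p,\mu)\le1$.

The minimax theorem (Fan 1953) gives $\min_X\sup_Y=\sup_Y\min_X$ for a function that is affine on each of two convex sets $X$ and $Y$, if $X$ is compact and the function is continuous on $X$. Apply it to the probability measures on $J_t$ and the lotteries. It yields $\nu_t$ with $\int\Psi(p,e)\,d\nu_t(p)\le1$ for all $e$. Jensen's inequality then gives (8) for $t$.

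*Step 5: Each loss is an average of tests.* Fix $\ell$, $n$, and $M$, and take $k,\eta,h$ from Lemma 4. Put $\gamma:=\eta/3456$ and $F:=\gamma F_\ell$. Until time $n$ only the coordinates $-Z_n\le j<Z_n$ of a test matter.

Define a distribution $\rho$ under which all these $u_j$ and $\tau_j$ are independent. Let $2^{u_j}$ be the unbiased random rounding of $F(j)$ to the neighboring powers of two. Let $\tau_j$ have density $F'/(2F(j))$ on $[j,j+1)$, with the remaining mass at $\infty$. This is legitimate because $F(j+1)\le3F(j)$. On $[-Z_n,Z_n)$ we then have
$$\mathbb E_\rho F_\omega=F\qquad\text{and}\qquad F/6\le F_\omega\le6F .\tag{9}$$
Since $0\le\log_2(F(j+1)/F(j))<3/2$, the increments of $u_j$ lie in $\{-1,\dots,3\}$. Also $F'\le F\le3F(j)$ almost everywhere on $[j,j+1)$. So the density of $\rho$ with respect to the corresponding marginal of $\Pi$ is at most $3\cdot2^{|u_0|}\cdot15^{2Z_n}$.

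We may assume $R_n^\ell>2$. By Step 2, there are then an event $e$ and a point $\theta$ in the interior of $J_n$ with $|g_\ell(\theta,e)|>1/n$. At that point
$$\frac{\exp(-Z_n)}n\le a_\ell(\theta)\le\min\Big(\frac1{1-\theta},\frac{\exp(Z_n)}\theta\Big)\le2\exp(Z_n).$$
Hence $|\ln F_\ell(0)|\le2Z_n+\ln2n$. As $1/(112n)\le\eta\le1/12$, it follows that $|u_0|=O(\ln2n)$ under $\rho$. So the density is bounded by a number $D$ with $\ln D=O(\ln2n)$. By (8) and Jensen's inequality,
$$\mathbb E_\rho U_{i,n}\le\ln(mD)=O(\ln(mn)).\tag{10}$$

*Step 6: The penalties are small.* Let $\omega$ satisfy the inequalities in (9), and let $p,x\in J_t$ with $t\le n$. The integrand defining $\Delta_\omega$ is $g_\ell$ times a factor between $\gamma/6$ and $6\gamma$.

Let $\operatorname{osc}(e)\le1$ be the oscillation of $\ell(\cdot,e)$ on the segment from $p$ to $x$. It equals the larger of the integrals of $g_\ell^+$ and $g_\ell^-$ over that segment. So the integral defining $\Delta_\omega$ has absolute value at most $6\gamma\operatorname{osc}\le1$, and truncation has no effect.

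Let $\Delta$ be as in Lemma 4, and let $\Delta'$ be the same difference with the midpoint of the segment in place of $x$. The convex function $\ell(\cdot,e)-\ell(p,e)$ is at most $|\Delta|$ on the segment. Reflection in the midpoint shows that it is at least $-2|\Delta'|-|\Delta|$. Therefore $\operatorname{osc}^2\le8(\Delta^2+\Delta'^2)$.

Now let $p$ be balanced for $\mu$, and put $d:=-\mathbb E_\mu\Delta$. The expected loss is nondecreasing along the segment from $p$ to $x$. Hence
$$\mathbb E_\mu\Delta_\omega\le-\gamma d/6\qquad\text{and}\qquad0\le-\mathbb E_\mu\Delta'\le d .$$
Lemma 4, applied to $\Delta$ and to $\Delta'$, gives
$$\mathbb E_\mu\Delta_\omega^2\le36\gamma^2\cdot\frac{16(h+d)}\eta=\frac{\gamma(h+d)}6 .$$
Since $\exp y\le1+y+y^2$ for $|y|\le1$, we conclude that $c_t(\omega)\le\gamma h/6$.

*Step 7: Conclusion.* By (9), Step 6, and the convexity of $\ell$,
$$\mathbb E_\rho U_{i,n}\ge\gamma\sum_{t\le n}\big(\ell(p_t,e_t)-\ell(\hat x_{i,t},e_t)\big)-\frac{\gamma nh}6 .$$
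With (10) and Step 2 this yields
$$R_n^\ell\le1+\frac{nh}6+\frac{O(\ln(mn))}\gamma=O\Big(\frac{k+\ln(mn)}\eta\Big).$$
Substituting the value of $\eta$ proves the theorem. QED

**7. The Limitation of the Refined Meta-inductivist.** One might hope to replace $mn$ by $m$ in Theorem 3. This is impossible.

**Theorem 4.** There are a coherent family $\mathcal L$ on the events $\{0,1\}$ and a constant $c>0$ for which the following hold:

4.1. One loss: $V_\ell(n,M)\le2\ln M$ for all $\ell\in\mathcal L$, $n\ge1$, and $M\ge2$.

4.2. All losses: For every strategy and every $n$ there are a world with two players and a loss $\ell\in\mathcal L$ such that $R_n^\ell\ge c\ln n$.

*Proof:* For $j\ge1$ put
$$\delta_j:=32^{-j}/2,\qquad W_j:=[16^{-j}-\delta_j,\ 16^{-j}+\delta_j],\qquad I_j:=[8^{-j},8^{1-j}].$$
Let $f_j$ be the continuous function that maps $I_j$ increasingly and affinely onto $W_j$ and is constant on either side of $I_j$. For each sequence $\xi$ with values in $\{1,2\}$ define
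$$\ell_\xi(p,e):=\frac14\sum_{j\ge1}\xi_j\,16^j\Big((f_j(p)-e)^2-\min_{y\in W_j}(y-e)^2\Big).$$
The $j$th summand contributes at most $2^{-j}$, so $\ell_\xi$ is continuous and normalized. Its slope on $I_j$ is $\xi_j4^j(f_j(p)-e)/14$.

The slope increases within each $I_j$. Since $W_j\subseteq[\frac34,\frac54]\cdot16^{-j}$, it also does not decrease in passing from $I_{j+1}$ to $I_j$. Indeed, for $e=0$, fourteen times the slope passes from at most $\frac58\,4^{-j}$ to at least $\frac34\,4^{-j}$. For $e=1$ it passes from at most $-2\cdot4^j$ to at least $-2\cdot4^j$. So $\ell_\xi$ is convex. The slopes of different members are positive multiples of each other at each point, so the family is coherent.

*Proof (Theorem 4.1):* If the event 1 has chance $y$, there is a best guess $p$ for which every $f_j(p)$ is the point of $W_j$ nearest to $y$. Every prediction $x$ corresponds in this way to some $y'$. Then
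$$\Delta(e):=\ell_\xi(p,e)-\ell_\xi(x,e)=2\int_{y'}^{y}\frac{\psi(u)(u-e)}{u(1-u)}\,du,$$
where $\psi(u)=\xi_j16^ju(1-u)/4\le1$ on $W_j$ and $\psi=0$ elsewhere. For $y'\ge y$,
$$\mathbb E\exp(\Delta/2)=y\exp\Big(\int_y^{y'}\frac{\psi(u)}u\,du\Big)+(1-y)\exp\Big(-\int_y^{y'}\frac{\psi(u)}{1-u}\,du\Big).$$
The first term is at most $y'$ and the second at least $1-y'$. So the derivative of the sum with respect to $y'$ is nonpositive almost everywhere, and $\mathbb E\exp(\Delta/2)\le1$. The case $y'\le y$ is symmetric. Step 4 above, with the single test $\Delta/2$, the window $[0,1]$, and no penalty, now gives regret at most $2\ln M$.

*Proof (Theorem 4.2):* Draw independent fair signs $s_0,s_1,s_2,\dots$. Play blocks $j=2,3,\dots$ of lengths $64^{j-2}$ for as long as complete blocks fit into $n$ rounds. In block $j$ the events are independent, and 1 has chance $16^{-j}+s_j\delta_j$. The two players $P_\pm$ predict the points of $I_j$ at which $f_j=16^{-j}\pm\delta_j/3$. In any remaining rounds the event is 0 and both players predict 0, so that the regret cannot decrease.

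Let $\xi_j=2$ if $s_j=s_0$, and $\xi_j=1$ otherwise. We bound the expected regret to $P_{s_0}$ under $\ell_\xi$.

Consider a round of block $j$. For $j'\ne j$, the player's value of $f_{j'}$ is the point of $W_{j'}$ nearest to the true chance. So these summands contribute nonnegative expected regret. Write $f_j(p_t)=16^{-j}+y\delta_j$, where $|y|\le1$. The $j$th summand contributes
$$\tfrac14\,16^j\delta_j^2\ \mathbb E\Big[\xi_j\big((y-s_j)^2-(s_0/3-s_j)^2\big)\Big].\tag{11}$$

The Kullback–Leibler divergence between the two possible laws of an event in this block is at most their $\chi^2$-divergence, which is at most $2\cdot64^{-j}$. By Pinsker's inequality, the two laws of the whole block have total variation distance at most $1/64$. The earlier blocks are independent of $s_j$. Hence $\mathbb E[ys_j]\le1/64$.

Since $s_0$ is independent of $(y,s_j)$, we get
$$\mathbb E\big[\xi_j(y-s_j)^2\big]\ge\frac32\cdot\frac{31}{32},\qquad\text{whereas}\qquad\mathbb E\big[\xi_j(s_0/3-s_j)^2\big]=\frac43 .$$
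So (11) is at least $64^{-j}/160$, and each block contributes at least $64^{-2}/160$. The number of blocks is at least a constant times $\ln n$. Some realization of the signs and events attains at least the expected regret. QED

**8. Epistemological Conclusions.**

*8.1. Scope of the Results.* Table 1 collects the results. All of them concern predictions in $[0,1]$ and normalized losses that are convex and continuous in the prediction.

TABLE 1. REGRET UNDER ALL LOSSES OF A FAMILY AT ONCE.

| Family | Horizon | Regret at Time $n$ |
|---|---|---|
| Not coherent (Theorem 1) | Unknown | Not $o(n)$ for some loss and world, whatever the strategy |
| Coherent (Theorem 2.2) | Unknown | $\le\sqrt{n\ln m}$ |
| Coherent (Theorem 2.3) | Known | $\le\sqrt{(n/2)\ln m}$ |
| Coherent (Theorem 2.4) | Unknown | $\le(1+o(1))\sqrt{(n/2)\ln m}$ as $m\to\infty$ |
| Coherent (Theorem 3) | Unknown | $O(V_\ell(n,mn)+\ln(mn))$ for each $\ell$ |

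Three limits should be noted. First, Theorems 2 and 3 use different strategies, and I do not claim that one strategy attains both. Second, the strategies must know the family, and I make no claim about their computational cost. Third, Theorem 2 preserves the single-loss bounds of Section 2 and their optimal leading constant. I have not shown that it preserves the exact minimax value for a fixed number of players.

*8.2. What the Skeptics Must Agree On.* An optimality argument tied to one loss function invites the reply that the measure of success was chosen to suit the method. Theorems 1 and 2 show how far this reply reaches. If two judges cannot agree on a best prediction for some known lottery over two events, no method satisfies both. But their dispute does not concern induction, since it persists when the chances are given. If no two judges disagree in this way, then one meta-inductivist satisfies all of them. This holds even if there are infinitely many judges, if they rank the competitors differently, and if they select their measures from the family after the events are known.
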